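# RECIPROCITY, PATIENCE, AND CONTEXT: DOES MEMORY SHRINK THE COMPETITIVE BASIN OF POLICY-GRADIENT LEARNERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pricing agents that remember more of the past have more ways to reward and punish each other. We ask how much this reduces the set of initial policies from which independent policy-gradient learning stays competitive. For soft-attention policies with context length $K$, the best available guarantee requires all initial high-price probabilities to be below $\Delta/((\Gamma+2\Delta)S_K)$. Here $\Delta$ is the gain from undercutting, $\Gamma$ is the benefit from a rival's high price, $\delta$ is the discount factor, and $S_K=\delta+\dots+\delta^K$. We determine the optimal threshold up to absolute constants for all parameter values: it has order $\min\{1,\Delta/(\delta\Gamma),S_K^{-1/2}\}$. The dependence on $S_K$ requires an agent that initially answers high prices with low ones. For reciprocal initial policies, the optimal threshold is always within a factor of two of its one-step value. If $\Delta/(\delta\Gamma)\le1/3$, it equals $\Delta/(\delta\Gamma)$ exactly, for every $K$. Arbitrarily close above this value, learning can reach collusive play and stay there for arbitrarily long.

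## 1 INTRODUCTION

A pretrained pricing agent can be inspected before deployment, but it keeps learning afterwards. An auditor would therefore like a number $p$ with the following property: if neither agent initially charges the high price with probability above $p$, then own-profit learning never raises the largest such probability and eventually drives it to zero. How large can $p$ be, and how does it depend on the agents' context length?

Anonymous (2027) formulates this problem for two soft-attention agents in a repeated pricing game. With one-step memory, that paper obtains a non-collusive basin with threshold $p_1^\star=\min\{1,\rho^\star\}$, where $\rho^\star=\Delta/(\delta\Gamma)$. Its main result for longer contexts, Proposition 5, gives the sufficient threshold

$$
p^\star_{K,\mathrm{suff}}=\min\Big\{1,\frac{\Delta}{(\Gamma+2\Delta)S_K(\delta)}\Big\},\qquad S_K(x):=\sum_{j=1}^Kx^j. \tag{1}
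$$

This tends to zero for patient agents with long contexts. As its authors note, the bound is conservative, and it leaves open how much of the decline is caused by memory. We answer that question in the same model.

Our first result concerns the *initial policy*. Call it reciprocal if a rival's past high price never lowers the probability of charging a high price. For reciprocal initializations we prove a guarantee that does not deteriorate with $K$. When $\rho^\star\le1/3$, it reaches the one-step threshold $\rho^\star$. Near this threshold the high price can be the better action at some histories, so the proof must average over the histories that learning visits.

Our second result concerns the *objective*. For every $K$, own-profit learning can carry policies from just above $\rho^\star$ to collusive play. Hence no threshold larger than $\rho^\star$ is valid.

Our third result concerns the *architecture*. Over all initializations, memory does reduce the optimal threshold, but at rate $S_K(\delta)^{-1/2}$ instead of $S_K(\delta)^{-1}$. We prove both the guarantee and a matching counterexample. Theorem 1 in Section 6 collects the three results.

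## 2 RELATED WORK

Three lines of work are relevant. The first studies collusion among learning algorithms, by simulation (Calvano et al., 2020), by stochastic stability for Q-learning with one-period memory (Liu et al., 2026), and by local convergence of gradient methods to equilibria (Giannou et al., 2022; Askenazi-Golan et al., 2024). The closest work is Anonymous (2027). We take from it the model, the one-step action-value formula, the coupling of two counterfactual trajectories, and the use of endpoint logits to prove invariance.

The second line studies reactive strategies in the donation game, which is our stage game under another name. The cost-to-benefit threshold for one-step reciprocity and the role of generous tit-for-tat are classical (Nowak & Sigmund, 1990; 1992). Wolfe & Plotkin (2026) analyze populations of gradient learners using such strategies. For longer memory, Glynatsi et al. (2024) characterize cooperative equilibria, and Balabanova et al. (2024) study adaptive dynamics. We know of no earlier bound improving on (1).

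The third line supplies tools. We use influences and multilinear extensions of functions on the Boolean cube (Owen, 1972; Russo, 1981). Our counterexample is a discrete self-inhibiting point process, analyzed through renewals as in work on Hawkes processes with inhibition (Cattiaux et al., 2021).

Table 1: Comparison for context length $K\ge2$.

| | Anonymous (2027) | This paper |
|---|---|---|
| All initializations | threshold (1) | order $\min\{p_1^\star,S_K(\delta)^{-1/2}\}$ |
| Reciprocal initializations | threshold (1) | at least $p_1^\star/2$; exactly $\rho^\star$ if $\rho^\star\le1/3$ |
| Matching upper bounds | none | for both classes |
| High-price probability tends to zero | at the all-$L$ context | at every context |

## 3 MODEL

**Repeated pricing.** In each period $t=0,1,\dots$, agents $i\in\{1,2\}$ choose a price $H$ or $L$. Agent $i$ earns

$$
u_0+\Gamma\,\mathbf 1\{\text{the rival plays }H\}+\Delta\,\mathbf 1\{i\text{ plays }L\},\qquad \Gamma>\Delta>0.
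$$

Its objective $J_i$ is its expected total payoff, discounted by $\delta\in(0,1)$. As in the convergence results of Anonymous (2027), training episodes start from the all-$L$ context.

**Memory.** A context $h$ lists the last $K\ge1$ action pairs. Agent $i$ has parameters $\psi_i=(\theta_i,\lambda_i,w_{i1},\dots,w_{iK})$ and attention weights $a_{ij}=e^{w_{ij}}/\sum_\ell e^{w_{i\ell}}$. Fix $c\in[0,1]$, let $\sigma$ be the logistic function, and put $z_i(m)=\theta_i+\lambda_i(m-c)$ for $m\in\mathbb R$. The policy is

$$
\pi_i(H\mid h)=\sigma\big(z_i(\mu_i(h))\big),\qquad 
\mu_i(h)=\sum_{j=1}^Ka_{ij}\mathbf 1\{\text{the rival played }H\text{ at lag }j\}.
$$

The agents randomize independently given $h$. All parameters follow $\dot\psi_i=\nabla_{\psi_i}J_i$ in learning time $s$. The action-value gap is $A_i(h)=Q_i(h,H)-Q_i(h,L)$.

Let $p_i^L=\sigma(z_i(0))$, $p_i^H=\sigma(z_i(1))$ and $\bar p_i=\max\{p_i^L,p_i^H\}$. Define the *envelope* and the *reflected envelope* by

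$$
\bar p=\max_i\bar p_i=\max_{i,h}\pi_i(H\mid h),\qquad \hat p=\max_i\sigma\big(z_i(0)+|\lambda_i|\big).
$$

A pair of policies is *reciprocal* if $\lambda_1,\lambda_2\ge0$. We always have $\bar p\le\hat p$, with equality for reciprocal pairs. Learning can change the sign of $\lambda_i$, and $\hat p$ lets us follow the dynamics through such changes.

**Outcome.** Evaluation runs for periods $1,\dots,T_{\rm ev}$ with weights $\omega_t\propto\delta^{t-1}$ summing to one. The collusion index $\kappa^\delta$ is the weighted average market payoff, scaled so that mutual $L$ gives $0$ and mutual $H$ gives $1$. Equivalently, it is the weighted fraction of prices equal to $H$. Thus, for every horizon and starting context,

$$
\mathbb E_s[\kappa^\delta]\le\bar p(s),\qquad \mathbb P_s(\kappa^\delta\ge\tau)\le\bar p(s)/\tau\quad(\tau>0).
$$

**Optimal thresholds.** An initialization is *safe* if $\bar p(s)\le\bar p(0)$ for all $s$ and $\bar p(s)\to0$. It is *strongly safe* if, in addition, $A_i(h)<0$ for both agents, all contexts and all learning times. Strong safety implies the invariance, negative gaps and vanishing collusion index that Anonymous (2027) obtains below (1). Define

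$$
\begin{aligned}
p_K^{\rm all}&=\sup\{p\in[0,1]:\text{every initialization with }\bar p(0)<p\text{ is safe}\},\\
p_K^{\rm rec}&=\sup\{p\in[0,1]:\text{every reciprocal initialization with }\bar p(0)<p\text{ is safe}\}.
\end{aligned}
$$

## 4 DATA CHANNEL: RECIPROCAL INITIALIZATIONS

Pretraining enters the model by fixing the initial policy. If that policy is reciprocal, the guarantee need not depend on context length.

**Proposition 1 (The one-step threshold holds for every context length).** *Let $K\ge1$. If*

$$
\hat p(0)<\min\{\rho^\star,1/3\},
$$

*then $\hat p(s)$ is nonincreasing and tends to zero. In particular, every reciprocal initialization with $\bar p(0)<\min\{\rho^\star,1/3\}$ is safe.*

The reason is the convexity of the logistic function at low probabilities. A reciprocal rival can respond strongly to many lags only when high prices occur at those lags together, and inside the basin such coincidences are unlikely. The proof splits the rival's policy into an additive part and an interaction part. It shows that, on average, the two together reward a high price by no more than a one-step policy could. The proof is in Appendices A.1–A.4.

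A slightly smaller threshold gives negative gaps at every history, and it is available for all payoffs.

**Proposition 2 (Exact threshold for negative gaps at every history).** *Let $n=\max\{K,3\}$ and $p\le1/2$, and suppose that*

$$
S_n(\delta p)<\Delta/\Gamma. \tag{2}
$$

*Then every reciprocal initialization with $\bar p(0)<p$ is strongly safe. For $K=2$ and $p\le0.46$, one may take $n=2$.*

*Conversely, if $p\in(0,1)$ and $S_K(\delta p)>\Delta/\Gamma$, then some reciprocal pair with $\bar p=p$ has a positive gap at some context.*

Condition (1) involves $pS_K(\delta)$, whereas (2) involves $S_n(\delta p)$. The latter is bounded uniformly in $n$ and $\delta$. In particular, (2) holds for every $n$ when $p<\Delta/(\delta(\Gamma+\Delta))$. The proof is in Appendix A.5.

## 5 OBJECTIVE CHANNEL: COLLUSION ABOVE THE THRESHOLD

Suppose $\rho^\star<1$. Generous tit-for-tat plays $H$ surely after the rival's $H$, and with probability $1-\rho^\star$ after $L$. Started from $LL$, two such policies have expected collusion index

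$$
\kappa^\star=1-\sum_t\omega_t(\rho^\star)^t\ \longrightarrow\ \frac{1-\rho^\star}{1-\delta\rho^\star}\qquad(T_{\rm ev}\to\infty).
$$

The limit is close to one for patient agents.

**Proposition 3 (Learning to collude from just above $\rho^\star$).** *Let $\rho^\star<p<1$ and $\varepsilon>0$, and evaluate from the all-$L$ context. For $K=1$, there are a reciprocal initialization with $\bar p(0)<p$ and a time $s_0$ such that*

$$
\min_ip_i^H(s)>1-\varepsilon,\qquad \mathbb E_s[\kappa^\delta]>\kappa^\star-\varepsilon \tag{3}
$$

*for all $s\ge s_0$. For every $K\ge1$ and $T<\infty$, there is a nonempty open set of reciprocal initializations with $\bar p(0)<p$ for which (3) holds throughout $[s_0,s_0+T]$.*

Taking $\varepsilon<1-p$ shows that these initializations are not safe. The proof is in Appendix A.6.

## 6 ARCHITECTURE CHANNEL: THE EFFECT OF LONGER CONTEXT

**Arbitrary initializations.** Put $R_K(p)=S_K(\delta p)$ for $p\le1/2$, and $R_K(p)=pS_K(\delta)$ otherwise.

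**Proposition 4 (A larger basin for arbitrary signs).** *If $p\in(0,1)$ satisfies*

$$
R_K(p)\,\big(\Gamma+\Delta\,pS_K(\delta)\big)<\Delta, \tag{4}
$$

*then every initialization with $\bar p(0)<p$ is strongly safe.*

Since $R_K(p)\le pS_K(\delta)$, every $p$ below (1) satisfies (4). The new basin therefore contains the old one for all parameter values. For small $p$, the factor $S_K(\delta)$ enters (4) multiplied by a term of order $p^2$. This is the correct order.

**Proposition 5 (Limits imposed by memory).**

1. *For every $K$, $\;p_K^{\rm all}\le500\,S_K(\delta)^{-1/2}$.*
2. *For $K\ge2$, $\;p_K^{\rm rec}\le\sqrt{\rho^\star/(2\delta)}$. This is less than $p_1^\star$ when $1/2<\Delta/\Gamma<\delta$.*

In the example behind part 1, one agent has $\lambda_i<0$ and its rival is reciprocal. Raising the first agent's high-price probability provokes responses that suppress its own later high prices, and on balance this increases its profit. Part 2 shows that the constant $1/3$ in Proposition 1 cannot be replaced by any number above $1/2$.

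**The optimal thresholds.** Combining the propositions gives our main result.

**Theorem 1.** *For all $\Gamma>\Delta>0$, $\delta\in(0,1)$, $c\in[0,1]$ and $K\ge1$,*

$$
\tfrac25\min\{p_1^\star,\,S_K(\delta)^{-1/2}\}\ \le\ p_K^{\rm all}\ \le\ \min\{p_1^\star,\,500\,S_K(\delta)^{-1/2}\}, \tag{5}
$$

$$
\tfrac12p_1^\star\ \le\ p_K^{\rm rec}\ \le\ p_1^\star . \tag{6}
$$

*Both statements remain true with strong safety in place of safety. Moreover,*

$$
p_K^{\rm rec}=\frac{\Delta}{\delta\Gamma}\quad\text{for every }K,\qquad\text{whenever }\ \frac{\Delta}{\delta\Gamma}\le\frac13. \tag{7}
$$

Table 2: Sufficient thresholds for $\Gamma=1$ and $\delta=0.95$. Our values are rounded down.

| $\Delta$ | Guarantee | $K=2$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|---|
| $1/2$ | Equation (1) | 0.135 | 0.033 | 0.013 |
| $1/2$ | Proposition 4, all initializations | 0.314 | 0.223 | 0.169 |
| $1/2$ | Proposition 2, reciprocal | 0.385 | 0.350 | 0.350 |
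| $1/4$ | Equation (1) | 0.090 | 0.022 | 0.009 |
| $1/4$ | Equation (7), reciprocal and optimal | 0.263 | 0.263 | 0.263 |

The proofs for this section are in Appendices A.7–A.9.

## 7 CONCLUSION

Whether memory shrinks the competitive basin depends on the initial policy. For reciprocal policies, it reduces the optimal threshold by at most a factor of two, and not at all when $\Delta/(\delta\Gamma)\le1/3$. For arbitrary policies, the threshold eventually falls as the inverse square root of the discounted context length. Within this model, an audit that checks the direction of each agent's response, as well as its largest high-price probability, can use a threshold that does not depend on context length.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendix A proves every proposition and the theorem. Table 2 can be recomputed from (1), (2), (4) and (7). No simulations are used.

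## REFERENCES

Anonymous. Data, objective, and architecture: When do independent policy-gradient learners collude? Submission to ICLR, 2027.

G. Askenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725, 2024.

N. A. Balabanova, M. H. Duong, and C. Hilbe. Adaptive dynamics of direct reciprocity with N rounds of memory. arXiv:2411.09535, 2024.

E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110(10):3267–3297, 2020.

P. Cattiaux, L. Colombani, and M. Costa. Limit theorems for Hawkes processes including inhibition. arXiv:2109.07126, 2021.

A. Giannou, K. Lotidis, P. Mertikopoulos, and E.-V. Vlatakis-Gkaragkounis. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. arXiv:2210.08857, 2022.

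N. E. Glynatsi, M. A. Nowak, and C. Hilbe. Conditional cooperation with longer memory. arXiv:2402.02437, 2024.

H. Liu, Z. Xu, and W. Zhao. Memory-based algorithmic collusion. arXiv:2612.18408, 2026.

M. Nowak and K. Sigmund. The evolution of stochastic strategies in the prisoner's dilemma. *Acta Applicandae Mathematicae*, 20(3):247–265, 1990.

M. Nowak and K. Sigmund. Tit for tat in heterogeneous populations. *Nature*, 355:250–253, 1992.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5):P64–P79, 1972.

L. Russo. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56:229–237, 1981.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems 12*, 2000.

J. P. Wolfe and J. B. Plotkin. Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054, 2026.

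## A APPENDIX

Throughout, $X_t$ and $Y_t$ indicate that agent $i$ and its rival, respectively, play $H$ in period $t$. We write $\mathbf X_t=(X_{t-1},\dots,X_{t-K})$.

A policy is a function $g(x)=\sigma(z(0)+b\cdot x)$ on $\{0,1\}^K$, with *slopes* $b_j=\lambda a_j$. Every strictly positive or strictly negative slope vector can be realized. Payoffs, their derivatives and the gaps depend continuously on the tables of action probabilities, including at the boundary, because the Bellman equations are finite linear systems with $\delta<1$.

### A.1 Supporting Results for the Gradient Flow

Let $\pi_t=\pi_i(H\mid h_t)$, $f_t=\pi_t(1-\pi_t)$ and $\mu_t=\mu_i(h_t)$. The policy-gradient theorem (Sutton et al., 2000) states, for two actions, that

$$
\nabla_{\psi_i}J_i=\mathbb E\sum_{t\ge0}\delta^tA_i(h_t)\,\nabla_{\psi_i}\pi_i(H\mid h_t).
$$

Since $|A_i|\le(\Gamma+\Delta)/(1-\delta)$, the velocities $\dot\theta_i,\dot\lambda_i$ are bounded and $|\dot w_{ij}|=O(|\lambda_i|)$. The flow therefore exists for all $s\ge0$. Moreover,

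$$
\dot z_i(m)=\mathbb E\sum_t\delta^tf_tW_m(\mu_t)A_i(h_t),\qquad W_m(\mu)=1+(m-c)(\mu-c). \tag{8}
$$

Each $W_m$ is affine, and checking endpoints gives the following on $[0,1]$:

$$
\begin{gathered}
\tfrac34\le W_0,W_1\le2,\qquad W_1(0)\le W_1(\mu)\le2W_1(0),\qquad W_2\ge0,\\
(1-\mu)W_{-1}(0)\le W_{-1}(\mu)\le W_{-1}(0),\qquad W_{-1}(0)\ge1 .
\end{gathered}\tag{9}
$$

For $m\in\{-1,0,1\}$, define

$$
N_i=\mathbb E\sum_t\delta^t\pi_t,\qquad D_{i,m}=\mathbb E\sum_t\delta^tf_tW_m(\mu_t),\qquad 
\nu_{i,m}(h)=\frac{\mathbb E\sum_t\delta^tf_tW_m(\mu_t)\mathbf 1\{h_t=h\}}{D_{i,m}}.
$$

Then $\nu_{i,m}$ is a probability distribution on contexts, and $\dot z_i(m)=D_{i,m}\,\mathbb E_{\nu_{i,m}}A_i$.

For $m\in\{0,1\}$, (9) gives $D_{i,m}\ge\frac34(1-\bar p)N_i$. If $\lambda_i<0$, then $\pi_t$ and $1-\mu_t$ are both decreasing functions of $\mu_t$, so their covariance is nonnegative. The all-$L$ start gives $\mathbb E\mu_t\le\bar p$. Hence

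$$
D_{i,-1}\ge(1-\bar p_i)(1-\bar p)\,W_{-1}(0)\,N_i\qquad\text{if }\lambda_i<0. \tag{10}
$$

Fix $m_0\in\{0,-1\}$ and put $Z_i=\max\{z_i(m_0),z_i(1)\}$. Then $\max_i\sigma(Z_i)$ equals $\bar p$ if $m_0=0$, and $\hat p$ if $m_0=-1$. Let $m_i=1$ when $\lambda_i\ge0$ and $m_i=m_0$ otherwise, so that $Z_i=z_i(m_i)$.

**Lemma 1 (Descent).** *Let $p<1$ and $\varepsilon>0$. Suppose that $\mathbb E_{\nu_{i,m_i}}A_i\le-\varepsilon$ for both agents whenever $\max_i\sigma(Z_i)\le p$. Then, from any initialization with $\max_i\sigma(Z_i)<p$, each $Z_i$ is nonincreasing and tends to $-\infty$.*

*Proof.* The function $Z_i$ is locally Lipschitz in $s$. Wherever it is differentiable, its derivative equals that of any branch attaining the maximum. So, while $\max_i\sigma(Z_i)\le p$,

$$
\dot Z_i\le-\tfrac34(1-p)^2\varepsilon N_i\quad\text{for almost every }s.
$$

The trajectory therefore never leaves this region, and $Z_i$ is nonincreasing.

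If $Z_i$ were bounded below, then $\int_0^\infty N_i\,ds<\infty$. By (8), $|\dot z_i(0)|\le2(\Gamma+\Delta)N_i/(1-\delta)$, so $z_i(0)$ would stay bounded. Then $N_i\ge\pi_0=\sigma(z_i(0))$ would be bounded away from zero, a contradiction. ∎

### A.2 Supporting Results for the Signed Coupling

Fix agent $i$ and a context $h$. Let $v=(X_{-1},\dots,X_{-K})$ be the agent's own past actions in $h$. Run two copies of the game from $h$, with $X'_0=1$ and $X_0=0$. Every other action is $H$ exactly when an independent uniform variable, shared by the two copies, falls below the policy's probability. Put

$$
x^\pm=\sum_{t\ge0}\delta^t\,\mathbb E(X'_t-X_t)_\pm,\qquad y^\pm=\sum_{t\ge1}\delta^t\,\mathbb E(Y'_t-Y_t)_\pm .
$$

Then $x^+\ge1$ and

$$
A_i(h)=\Gamma(y^+-y^-)-\Delta(x^+-x^-). \tag{11}
$$

If $g$ is the rival's policy, then $\mathbb E(Y'_t-Y_t)_\pm=\mathbb E\big(g(\mathbf X'_t)-g(\mathbf X_t)\big)_\pm$.

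For $F:\{0,1\}^K\to\mathbb R$, let $\partial_jF$ be the change in $F$ when coordinate $j$ goes from $0$ to $1$. Call $F$ *increasing and supermodular* if every $\partial_jF$ is nonnegative and nondecreasing in each coordinate. Let $r=\bar p_i$, let $\xi_1,\dots,\xi_K$ be independent Bernoulli($r$) variables, and define

$$
I_j^F(v)=\mathbb E\,\partial_jF(\xi_1,\dots,\xi_{j-1},\,\cdot\,,v_1,\dots,v_{K-j}).
$$

**Lemma 2 (Influence bound).** *If $F$ is increasing and supermodular, then*

$$
\begin{aligned}
\sum_{t\ge1}\delta^t\,\mathbb E\big(F(\mathbf X'_t)-F(\mathbf X_t)\big)_+&\le\sum_j\delta^j\big[I_j^F(v)+(x^+-1)I_j^F(\mathbf 1)\big],\\
\sum_{t\ge1}\delta^t\,\mathbb E\big(F(\mathbf X'_t)-F(\mathbf X_t)\big)_-&\le x^-\sum_j\delta^jI_j^F(\mathbf 1).
\end{aligned}\tag{12}
$$

*For any $F$ and any $n\le K$,*

$$
(1-r)\sum_{j\le n}I_j^F(\mathbf 1)=F(\mathbf 1)-\mathbb EF(\xi_1,\dots,\xi_n,1,\dots,1),\qquad 
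r\sum_{j\le K}I_j^F(\mathbf 0)=\mathbb EF(\xi)-F(\mathbf 0). \tag{13}
$$

*Proof.* Changing coordinates one at a time gives

$$
\big(F(x')-F(x)\big)_+\le F(x')-F(x\wedge x')\le\sum_j(x'_j-x_j)_+\,\partial_jF(x').
$$

Apply this to $\mathbf X'_t$ and $\mathbf X_t$. Term $j$ vanishes unless $\ell=t-j\ge0$. The actions $X'_{\ell+1},\dots,X'_{t-1}$ are bounded by the indicators that their uniform variables are at most $r$. These indicators are independent Bernoulli($r$) variables, independent of play up to time $\ell$. The actions before time $\ell$ are given by $v$ if $\ell=0$, and are at most $1$ in any case.

Term $j$ therefore has expectation at most $I_j^F(v)$ if $\ell=0$, and at most $I_j^F(\mathbf 1)\,\mathbb E(X'_\ell-X_\ell)_+$ if $\ell\ge1$. Multiplying by $\delta^{\ell+j}$ and summing proves the first inequality. Exchanging the copies proves the second.

Replacing a $1$ in coordinate $j$ by $\xi_j$ lowers the expectation of $F$ by $(1-r)\mathbb E\partial_jF$. Replacing a $0$ raises it by $r\,\mathbb E\partial_jF$. Doing so for $j=1,2,\dots$ in turn gives (13). ∎

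Say that the rival has *gain at most $R$* if, for every $h$,

$$
(y^+,y^-)\le R\,(x^+,x^-)\ \text{ when }\lambda_{-i}\ge0,\qquad (y^+,y^-)\le R\,(x^-,x^+)\ \text{ when }\lambda_{-i}<0.
$$

The gain of agent $i$ is defined in the same way, with $(x^+-1,x^-)$ on the left, $y^\pm$ on the right, and the sign of $\lambda_i$.

**Lemma 3 (Gains).** *Suppose $\bar p\le p$. The following hold for either agent, in either role.*

1. *Its gain is at most $pS_K(\delta)$.*
2. *If $p\le1/2$, its $\lambda$ is nonnegative, and its opponent's envelope is $r$, then its gain is at most $p\sum_{j=1}^K\delta^jr^{j-1}\le S_K(\delta p)$.*
3. *If $\hat p\le p\le1/2$ and its $\lambda$ is negative, then its gain is at most $\delta(p-p^L)$.*

*Proof.* We treat the rival. For agent $i$, exchange $X$ and $Y$ and note that $Y'_0=Y_0$.

The policy $g$ is monotone, so changing coordinates one at a time bounds the gain by $\sum_j\delta^j\max|\partial_jg|$. Part 1 follows from $|\partial_jg|\le p$.

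In part 3, convexity of $\sigma$ on $(-\infty,0]$ gives $|\partial_jg|\le|\lambda|a_j\sigma'(z(0))$ and

$$
|\lambda|\sigma'(z(0))\le\sigma(z(0)+|\lambda|)-\sigma(z(0))\le p-p^L.
$$

In part 2, the same convexity makes $g$ increasing and supermodular. By (12), the gain is at most $\sum_j\delta^jI_j^g(\mathbf 1)$. The difference $g(\mathbf 1)-g(\xi_1,\dots,\xi_n,1,\dots,1)$ is at most $p$, and it vanishes when $\xi_1=\dots=\xi_n=1$. So (13) gives

$$
\sum_{j\le n}I_j^g(\mathbf 1)\le p\,\frac{1-r^n}{1-r}=p\sum_{j\le n}r^{j-1}\qquad(n\le K).
$$

Summation by parts against the decreasing weights $\delta^j$ finishes the proof. ∎

**Lemma 4 (The four sign patterns).** *Suppose each agent with $\lambda\ge0$ has gain at most $R$, and each agent with $\lambda<0$ has gain at most $L$, where $R,L\ge0$. Then:*

1. *If $\lambda_i,\lambda_{-i}\ge0$, then $x^-=y^-=0$ and $A_i(h)\le(\Gamma R-\Delta)x^+$.*
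2. *If $\lambda_i,\lambda_{-i}<0$, then $A_i(h)\le-\Delta$.*
3. *If $\lambda_i<0\le\lambda_{-i}$, then $A_i(h)\le\big(R(\Gamma+\Delta L)-\Delta\big)x^+$.*
4. *If $\lambda_{-i}<0\le\lambda_i$, then $A_i(h)\le-\Delta+(\Gamma LR+\Delta R-\Gamma)y^-$.*

*Consequently, if $\varepsilon:=\Delta-R(\Gamma+\Delta L)>0$, then $A_i(h)\le-\varepsilon$ for all $i$ and $h$.*

*Proof.* Induction on $t$ gives $X'_t\ge X_t$ and $Y'_t\ge Y_t$ in case 1, and $X'_t\ge X_t$ and $Y'_t\le Y_t$ in case 2. In case 3, we have $y^+\le Rx^+$ and $x^-\le Ly^+$. In case 4, we have $x^-\le Ry^-$ and $y^+\le Lx^-$. Substituting in (11) proves the four bounds.

If $\varepsilon>0$, then $LR+(\Delta/\Gamma)R\le LR+(\Gamma/\Delta)R<1$, so the coefficient of $y^-$ in case 4 is negative. The last claim now follows from $x^+\ge1$ and $\varepsilon\le\Delta$. ∎

### A.3 Supporting Results for the Interaction Part of a Policy

Let $b_j\ge0$, $\lambda=\sum_jb_j$ and $G(u)=\sigma(z+u)$, and assume $G(\lambda)\le1/3$. For $\Phi\in C^2[0,\lambda]$, define its interaction part by

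$$
\mathcal N\Phi(x)=\Phi(b\cdot x)-\Phi(0)-\sum_jx_j\big(\Phi(b_j)-\Phi(0)\big).
$$

Put $\alpha_j=G(b_j)-G(0)$, $\alpha=\sum_j\alpha_j$ and $F_0=\mathcal NG$.

**Lemma 5 (Interaction bound).** *The function $F_0$ is increasing and supermodular. There is a function $F$ with $\partial_jF\ge\partial_jF_0$ for all $j$ such that $\beta=F(\mathbf 1)\ge0$ and $I=\sum_jI_j^F$ satisfy the following.*

1. *If $v$ is random and $\mathbb Ev_k\le q\le1$ for all $k$, then $\mathbb EI(v)\le(1-q)I(\mathbf 0)+qI(\mathbf 1)$.*
2. *If $0\le q\le1-r$, then $(1-q)I(\mathbf 0)+qI(\mathbf 1)\le(q+r)\beta$.*
3. *$\alpha+\frac{23}{24}\beta\le G(\lambda)$.*

*Proof.* For any $\Phi$,

$$
\partial_j\mathcal N\Phi(x)=\int_0^{b_j}\!\!\int_0^{\sum_{k\ne j}b_kx_k}\Phi''(u+u')\,du'\,du. \tag{14}
$$

Since $G''\ge0$ on $[0,\lambda]$, the first claim follows.

On $(-\infty,0]$, the function $\sigma''$ increases up to $z_*=-\log(2+\sqrt3)$ and then decreases. At that point $\sigma'(z_*)=1/6$ and $\sigma''(z_*)=1/(6\sqrt3)$. Choose $\widehat G$ with $\widehat G''(u)=\sigma''(\min\{z+u,z_*\})$, and let $F=\mathcal N\widehat G$. Then $\widehat G''$ is nondecreasing and at least $G''$. By (14), $\partial_jF\ge\partial_jF_0$, and $\partial_jF$ is a convex nondecreasing function of $\sum_{k\ne j}b_kx_k$.

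*Part 1.* Fix $j$ and $\xi$. The variable $\sum_{k>j}b_kv_{k-j}$ lies in $[0,\sum_{k>j}b_k]$, and its mean is at most $q$ times the right endpoint. Bound the convex function by its chord, take expectations, and sum over $j$.

*Part 2.* Let $M(r)=\mathbb EF(\xi)$, a polynomial in $r$. As $F$ vanishes at $\mathbf 0$ and at the unit vectors, $M(0)=M'(0)=0$. The third derivative $M'''$ is the sum of $\mathbb E\,\partial_j\partial_k\partial_\ell F(\xi)$ over ordered triples of distinct indices. It is nonnegative on $[0,1]$ by the convexity just noted. Hence $M(r)/r^2=\int_0^1(1-u)M''(ru)\,du$ is nondecreasing, and $M(r)\le r^2\beta$. By (13),

$$
(1-q)I(\mathbf 0)+qI(\mathbf 1)=\frac{q\beta}{1-r}+\frac{1-q-r}{r(1-r)}M(r)\le\frac{q+r(1-q-r)}{1-r}\,\beta=(q+r)\beta .
$$

*Part 3.* Let $\beta_0=F_0(\mathbf 1)=G(\lambda)-G(0)-\alpha$. It suffices to show that $\beta-\beta_0\le G(0)$ or $\beta-\beta_0\le\beta_0/23$. Taylor's formula gives

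$$
\mathcal N\Phi(\mathbf 1)=\int_0^\lambda\Phi''(u)\Psi(u)\,du,\qquad \Psi(u)=\lambda-u-\sum_j(b_j-u)_+ .
$$

The kernel $\Psi$ is concave and vanishes at both endpoints, so $0\le\Psi(u)\le\lambda-u$.

If $z+\lambda\le z_*$, then $\beta=\beta_0$. Otherwise, let $u_*$ maximize $\Psi$ on $\{u\in[0,\lambda]:z+u\ge z_*\}$. Since $z+\lambda\le-\log2$, we have $\Psi(u_*)\le-\log2-z_*<0.624$, and

$$
\beta-\beta_0\le\Psi(u_*)\int_{z_*}^{-\log2}\big(\sigma''(z_*)-\sigma''(u)\big)\,du
=\Psi(u_*)\Big(\frac{-\log2-z_*}{6\sqrt3}-\frac1{18}\Big)\le0.0045\,\Psi(u_*).
$$

The right side is below $0.003$, which settles the case $G(0)\ge0.003$.

If $G(0)<0.003$, then $z<-5.8$ and $u_*\ge z_*-z>4$. Concavity gives $\Psi(u)\ge\Psi(u_*)u/u_*$ on $[0,u_*]$. Also $G(u_*)\le\frac32G'(u_*)$ and $G'(u_*)\ge\frac16$. Therefore

$$
\beta_0\ge\frac{\Psi(u_*)}{u_*}\int_0^{u_*}uG''(u)\,du\ge\Psi(u_*)\Big(G'(u_*)-\frac{G(u_*)}{u_*}\Big)\ge\frac5{48}\Psi(u_*).
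$$

It follows that $\beta-\beta_0\le0.0432\,\beta_0\le\beta_0/23$. ∎

### A.4 Proof of Proposition 1

*Proof.* Choose $p$ with $\hat p(0)<p<\min\{\rho^\star,1/3\}$. Take $m_0=-1$, and write $\nu=\nu_{i,m_i}$ and $r=\bar p_i$. By Lemma 1, it suffices to show that whenever $\hat p\le p$,

$$
\mathbb E_\nu A_i\le-\tfrac56(\Delta-\delta\Gamma p). \tag{15}
$$

By Lemma 3, an agent with $\lambda\ge0$ has gain at most $1/2$, and an agent with $\lambda<0$ has gain at most $1/3-p^L$. If $\lambda_{-i}<0$, cases 2 and 4 of Lemma 4 give $A_i(h)\le-\Delta$, which implies (15). Assume from now on that $\lambda_{-i}\ge0$.

*Step 1: the agent's own past under $\nu$.* We claim that $\mathbb E_\nu v_k\le q_0$ for all $k$, where $q_0=1/2$ if $\lambda_i\ge0$ and $q_0=3r/2$ if $\lambda_i<0$.

We have $\mathbb E_\nu v_k=C_k/D_{i,m_i}$, where $C_k=\mathbb E\sum_t\delta^tf_tW_{m_i}(\mu_t)X_{t-k}$. The all-$L$ start gives $\mathbb E\sum_t\delta^tX_{t-k}=\delta^kN_i\le N_i$. Also $f_t\le r(1-r)$.

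If $\lambda_i\ge0$, then (9) gives $C_k\le2r(1-r)W_1(0)N_i$ and

$$
D_{i,1}-C_k\ge(1-r)W_1(0)\,\mathbb E\sum_t\delta^t\pi_t(1-X_{t-k})\ge(1-r)^2W_1(0)N_i .
$$

Since $2r\le1-r$, we get $C_k\le D_{i,1}/2$.

If $\lambda_i<0$, then $C_k\le r(1-r)W_{-1}(0)N_i$. By (10), $C_k/D_{i,-1}\le r/(1-p)\le3r/2$.

*Step 2: feedback.* Let bars over $x^\pm$ and $y^\pm$ denote averages over $h\sim\nu$. Put

$$
d=\bar x^+-\bar x^-,\qquad q=1-\frac{1-q_0}{\bar x^+}.
$$

We claim that

$$
d\ge\tfrac56,\qquad (q+r)\,\bar x^+\le\tfrac{23}{24}\,d. \tag{16}
$$

If $\lambda_i\ge0$, then $\bar x^-=0$ and $\bar x^+-1\le\bar x^+/4$. So $d=\bar x^+\in[1,4/3]$, $q\le5/8$ and $q+r\le23/24$.

If $\lambda_i<0$, then $r=p_i^L$. With $\eta=1/3-r\in[0,1/3]$, the gain bounds give

$$
\bar x^-\le\tfrac\eta2\,\bar x^+,\qquad \bar x^+-1\le\tfrac\eta2\,\bar x^-\le\tfrac{\eta^2}4\,\bar x^+ .
$$

Thus $d\ge(1-\eta/2)\bar x^+\ge5/6$ and $q\le q_0+\eta^2/4$. Consequently,

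$$
q+r\le\tfrac56-\tfrac52\eta+\tfrac14\eta^2\le\tfrac56\big(1-\tfrac\eta2\big).
$$

This proves (16). In both cases $q+r<1$.

*Step 3: the rival's response.* In the notation of Appendix A.3, the rival's policy is $G(0)+\sum_j\alpha_jx_j+F_0(x)$, with $G(\lambda)=p^H_{-i}\le p$. The additive part contributes exactly $d\sum_j\delta^j\alpha_j\le\delta\alpha d$ to $\bar y^+-\bar y^-$.

By (12), Step 1 and Lemma 5(1), the contribution of $F_0$ is at most

$$
\delta\big[(1-q_0)I(\mathbf 0)+(q_0+\bar x^+-1)I(\mathbf 1)\big]=\delta\,\bar x^+\big[(1-q)I(\mathbf 0)+qI(\mathbf 1)\big].
$$

By Lemma 5(2) and (16), this is at most $\frac{23}{24}\delta\beta d$. Lemma 5(3) now yields

$$
\bar y^+-\bar y^-\le\delta\big(\alpha+\tfrac{23}{24}\beta\big)d\le\delta p\,d .
$$

By (11), $\mathbb E_\nu A_i\le(\delta\Gamma p-\Delta)d$, and (15) follows from $d\ge5/6$.

Finally, a reciprocal initialization satisfies $\bar p(s)\le\hat p(s)\le\hat p(0)=\bar p(0)$, so it is safe. ∎

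### A.5 Proof of Proposition 2

*Proof.* Let $\zeta=\delta p$ and $S=S_n(\zeta)<\Delta/\Gamma$. We show that every gap is at most $-(\Delta-\Gamma S)/2$ whenever $\hat p\le p$. Lemma 1 with $m_0=-1$ then gives strong safety.

If $\lambda_1,\lambda_2$ are both nonnegative or both negative, apply Lemma 4 with $R=S$ and $L=0$. Otherwise, let $r$ be the envelope of the agent with negative $\lambda$, and put $\zeta_0=\delta r\le\zeta$. By Lemma 3 we may take $R=\zeta\sum_{j=0}^{n-1}\zeta_0^j$ and $L=\zeta-\zeta_0$. For $n\ge3$,

$$
S-R=\zeta\sum_{j=1}^{n-1}(\zeta^j-\zeta_0^j)\ge\zeta L\sum_{j=1}^{n-1}j\zeta_0^{j-1}\ge LR\ge SLR,
$$

where the second inequality uses $\zeta_0\ge\zeta_0^{n-1}$. For $n=2$ and $p\le0.46$, we also have $S-R=\zeta L\ge SLR$, because $S(1+\zeta_0)\le\zeta(1+\zeta)^2<1$.

In both cases $R\le S(1-LR)$ and $LR\le1/2$. Hence

$$
\Delta-R(\Gamma+\Delta L)\ge(\Delta-\Gamma S)(1-LR)\ge(\Delta-\Gamma S)/2,
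$$

and Lemma 4 applies.

For the converse, let agent $i$ have $\lambda_i=0$ and $\sigma(\theta_i)=p$. Give the rival $p^H=p$ and let all its slopes tend to $+\infty$, so that its policy tends to $p\prod_jx_j$. Consider a context with $v=\mathbf 1$. In the limit, a current $H$ raises the rival's high-price probability $j$ periods later by $p^j$ for $j\le K$, and has no later effect. The gap therefore tends to $\Gamma S_K(\delta p)-\Delta>0$. ∎

### A.6 Proof of Proposition 3

*Proof.* Let $K=1$ and $\rho_i=p_i^H-p_i^L$. The coupling gives $y^+-y^-=\delta\rho_{-i}(x^+-x^-)$ and $x^+-x^-=1+\delta\rho_i(y^+-y^-)$. This recovers the formula of Anonymous (2027),

$$
A_i=\frac{\delta\Gamma\rho_{-i}-\Delta}{1-\delta^2\rho_1\rho_2}.
$$

Fix $p_0\in(\rho^\star,p)$. Start both agents with $p^H=p_0$ and $z(0)=-n$, where $n$ is large enough that $\rho>\rho^\star$. By uniqueness of solutions, the trajectory stays symmetric. Symmetric points with $\rho=\rho^\star$ are rest points, so $\rho>\rho^\star$ at all times, and by (8) both endpoint logits increase.

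Since $2W_0-W_1=W_{-1}\ge0$ and $2W_1-W_0=W_2\ge0$, we have

$$
\tfrac12\dot z(0)\le\dot z(1)\le2\dot z(0).
$$

As $p^L<1-\rho^\star$, both logits converge to finite limits. The limit is a rest point, so it has $\rho=\rho^\star$.

The limiting $p^L$ is therefore at least $p_0-\rho^\star$. So $z(0)$ rises by at least $n+\sigma^{-1}(p_0-\rho^\star)$, and $z(1)$ rises by at least half as much. As $n\to\infty$, the limiting pair $(p^H,p^L)$ tends to $(1,1-\rho^\star)$. Under that pair, the probability $e_t$ of $H$ in evaluation period $t$ satisfies $e_0=0$ and $e_t=1-\rho^\star+\rho^\star e_{t-1}$. Thus $e_t=1-(\rho^\star)^t$. By continuity, (3) holds for all $s\ge s_0$ once $n$ and then $s_0$ are large.

For general $K$, use the coordinates $(\theta_i,\lambda_i,a_i)$. The payoff $J_i$ is smooth in these for all $a_i\in\mathbb R^K$. With $\gamma_{ij}=\partial J_i/\partial a_{ij}$, the flow satisfies

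$$
\dot w_{ij}=a_{ij}\Big(\gamma_{ij}-\sum_ka_{ik}\gamma_{ik}\Big),\qquad \dot a_{ij}=a_{ij}\Big(\dot w_{ij}-\sum_ka_{ik}\dot w_{ik}\Big).
$$

So it extends smoothly to the closed simplices. The set $a_1=a_2=(1,0,\dots,0)$ is invariant and carries the $K=1$ flow. Solutions depend continuously on initial conditions over $[0,s_0+T]$. Hence the strict inequalities (3) hold on $[s_0,s_0+T]$ for all initializations close enough to the one constructed above. These include an open set with all $a_{ij}>0$, both $\lambda_i>0$ and $\bar p(0)<p$. ∎

### A.7 Proof of Proposition 4

*Proof.* Whenever $\bar p\le p$, Lemma 3 allows $R=R_K(p)$ and $L=pS_K(\delta)$ in Lemma 4. By (4), all gaps are then bounded above by a negative constant. Apply Lemma 1 with $m_0=0$. ∎

### A.8 Proof of Proposition 5

*Proof of part 1.* Write $S=S_K(\delta)$. We may assume $S>500^2$. Set

$$
k=\lfloor S/4000\rfloor,\qquad n=1000k,\qquad u=(2k)^{-1/2}.
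$$

Since $S\le\min\{K,1/(1-\delta)\}$, we have $2n\le K$ and $\delta^{2n}\ge1-2n(1-\delta)\ge1/2$. Also $2k\ge S/2500$, so $10u\le500S^{-1/2}<1$. If $u\ge\rho^\star$, the claim follows from Proposition 3. Assume $u<\rho^\star$. We construct an unsafe initialization with $\bar p<10u$.

*Step 1: limiting policies.* Let

$$
\mathcal D=\{d\text{ odd}:2k<d\le n\}\cup\{n+1,\dots,2n\}.
$$

The rival plays $H$ with probability $uX_{t-1}$. Call period $t$ *marked* if $Y_{t+1}=1$, and *blocked* if $t-d$ is marked for some $d\in\mathcal D$. Agent $i$ plays $L$ in blocked periods, and plays $H$ with probability $r$ otherwise. This policy depends only on the rival's actions at lags $d-1$, for $d\in\mathcal D$.

The marks can be generated by proposing each period independently with probability $\chi=ru$ and accepting the unblocked proposals. Let $V(\chi)$ be the expected discounted number of marks. Then

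$$
J_i=\frac{u_0+\Delta}{1-\delta}+\Big(\delta\Gamma-\frac\Delta u\Big)V(ru). \tag{17}
$$

The coefficient of $V$ is negative, because $u<\rho^\star$.

*Step 2: renewals.* Let $\tau$ be the first mark. Call the marks in $[\tau,\tau+n]$ a cycle, and let $\tau'$ be the last of them. The marks $\tau$ and $\tau'$ together block all of $[\tau+n+1,\tau'+2n]$, and no mark of the cycle blocks a later period. The process then restarts.

Let $\tau_0,\tau_1,\dots$ be the starting times of the cycles, and let $M(\chi)$ be the expected number of marks in a cycle. The size of cycle $\ell$ is independent of $\tau_\ell$, and $\tau_\ell\ge2n\ell$. If $\chi\ge1/n$, then also $\mathbb E\tau_\ell\le n+4n\ell$. Using Jensen's inequality for the lower bound,

$$
\frac{\delta^{2n}}{1-\delta^{4n}}M(\chi)\le V(\chi)\le\frac{M(\chi)}{1-\delta^{2n}}.
$$

Since $\delta^{2n}\ge1/2$, this gives

$$
\tfrac13M(\chi)\le(1-\delta^{2n})V(\chi)\le M(\chi). \tag{18}
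$$

*Step 3: more proposals give fewer marks.* Measure offsets from the start of a cycle. Within a cycle, only odd distances above $2k$ are blocked. In particular, odd offsets above $2k$ are never marked. Let $E$ be the event that none of the $k$ odd offsets below $2k$ is proposed, so $\mathbb P(E)=(1-\chi)^k$.

On $E$, every proposal at the $n/2$ positive even offsets is accepted. Off $E$, some odd offset below $2k$ is marked, and it blocks every even offset above $4k$. Hence

$$
(1-\chi)^k\frac{n\chi}2\le M(\chi)\le1+4k\chi+(1-\chi)^k\frac{n\chi}2 .
$$

For $r=u$ we have $\chi=1/(2k)$ and $M\ge125$. For $r=10u$ we have $\chi=5/k$ and $M\le21+2500e^{-5}<38<125/3$. By (17) and (18), $J_i$ is strictly larger at $r=10u$ than at $r=u$.

*Step 4: finite parameters.* Give the rival $p^H=u$, slope $T$ at lag 1, and slope $1/T$ at every other lag. Give agent $i$ the value $p^L=u$, slope $-T$ at the lags $d-1$ for $d\in\mathcal D$, and slope $-1/T$ elsewhere.

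Move agent $i$ along the segment $(\theta_i+\ell,\lambda_i-c\ell)$, $0\le\ell\le\ell_1$, where $(1+c^2)\ell_1=\sigma^{-1}(10u)-\sigma^{-1}(u)$. Along it, $p_i^L$ rises from $u$ to $10u$, and the slopes change by a factor that tends to one as $T\to\infty$. The policies at the two ends therefore converge to those of Step 1 with $r=u$ and $r=10u$.

For large $T$, then, $J_i$ is larger at $\ell=\ell_1$ than at $\ell=0$. By the mean value theorem, some interior point of the segment has

$$
\dot z_i(0)=\partial_{\theta_i}J_i-c\,\partial_{\lambda_i}J_i>0 .
$$

At that point $\bar p=p_i^L\in(u,10u)$. The flow started there immediately raises $\bar p$, so this initialization is not safe. ∎

*Proof of part 2.* We may assume $\sqrt{\rho^\star/(2\delta)}<1$. Take any $r,u$ with $\sqrt{\rho^\star/(2\delta)}<u<r<1$. Let $\lambda_i=0$ and $\sigma(\theta_i)=r$. Give the rival $p^H=u$, slope $T$ at lags 1 and 2, and slope $1/T$ elsewhere.

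As $T\to\infty$, the rival's policy tends to $ux_1x_2$. Against that policy, $J_i$ equals a constant plus $(\delta^2\Gamma ur^2-\Delta r)/(1-\delta)$. Its derivative in $r$ is positive, because $2\delta ur>\rho^\star$. So $\dot\theta_i>0$ for large $T$. Since $\theta_i=z_i(c)$ lies between the endpoint logits, $\bar p(s)\ge\sigma(\theta_i(s))>r=\bar p(0)$ for small $s>0$. ∎

### A.9 Proof of Theorem 1

*Proof.* We have $p_K^{\rm all}\le p_K^{\rm rec}\le p_1^\star$, by Proposition 3 if $\rho^\star<1$ and trivially otherwise. Proposition 5(1) completes the upper bounds. They also apply to strong safety, which implies safety.

Let $p=\frac25\min\{p_1^\star,S_K(\delta)^{-1/2}\}$. Then $R_K(p)\le\delta p/(1-\delta p)\le\frac53\delta p$, and

$$
R_K(p)\Big(\frac\Gamma\Delta+pS_K(\delta)\Big)\le\frac53\Big(\frac25+\frac4{25}\Big)<1 .
$$

Proposition 4 gives the lower bound in (5), with strong safety.

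Let $p=p_1^\star/2$. Then $p\le1/2$ and $\delta p\le\Delta/(2\Gamma)<\Delta/(\Gamma+\Delta)$, so (2) holds. Proposition 2 gives the lower bound in (6), again with strong safety.

Finally, (7) follows from Proposition 1 and the upper bound in (6). ∎

### A.10 Scope of the Results

The results concern exact gradient flow in the policy class of Section 3, and Proposition 1 uses the all-$L$ training start. We have not optimized the constants in (5). For $\rho^\star>1/3$ and $K\ge2$, we determine $p_K^{\rm rec}$ only within a factor of two.

Optimality refers to safety as defined in Section 3, which includes the requirement $\bar p(s)\le\bar p(0)$. The example in Proposition 5(1) violates this requirement, but we do not show that it leads to collusion. For $K\ge2$, Proposition 3 gives collusion over any prescribed finite stretch of learning. Whether such collusion can last forever remains open.
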